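# Almost Exact Discovery of Sparse Causal Networks with Hidden Variables and Random Parameters under Arbitrary Subexponential Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection that depends on every measured variable can remove all of the independence relationships on which causal discovery relies. This paper shows that a large, sparse causal network can nevertheless be learned almost completely, with no model of the selection process. We consider networks with $n$ measured variables in which the numbers of states, the degrees, and the sizes of the clusters linked by hidden variables are bounded. The probability tables are drawn independently from diffuse priors, such as Dirichlet priors. An adversary who sees everything then chooses $N$ records from a population of $N_0$. If $\log(N_0/N)=o(n)$ and $N/\log n\to\infty$, then with probability tending to one a polynomial-time procedure finds the exact local model around all but $o(n)$ variables. These local models determine the d-separation relationships of the network up to the deletion of $o(n)$ variables. Under a layering condition they determine all of its equality constraints in the same sense. We assume no lower bound on the probabilities or on the strengths of dependencies. We also show that the condition on $N_0/N$ is sharp.

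## Introduction

Methods for causal discovery infer the structure of a causal network from the constraints that observational data satisfy. The individuals in a database, however, are seldom a random sample of the population of interest. Cooper [9] represented this fact by a selection variable $s$, implicit in every database, and examined its effect on networks with four measured variables. He found that selection can imitate a direct cause. He conjectured that no number of additional measurements can distinguish a hidden common cause from two separate hidden causes that both influence $s$.

Cooper also stressed that the selection process may be inaccessible, as when individuals die before birth. One response that he lists is to assume that the bias is weak enough for discovery methods to be right most of the time. The difficulty, as he notes, is that we often do not know how strong the bias is.

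This paper proves a guarantee of that kind from a single fact about selection, namely the fraction of the population that is in the database. We let the database be *any* $N$ members of a population of $N_0$. Their choice may depend on all the measured and hidden variables, on the network and its parameters, and on who else is chosen. We assume that the network is discrete and sparse, that its hidden variables form clusters of bounded size, and that its probability tables are independent draws from diffuse priors, as in the Bayesian analysis of [9].

Our main result (Theorem 6) is that almost all of such a network can be learned when $\log(N_0/N)$ is small relative to the number $n$ of measured variables and $N$ is large relative to $\log n$. The selected fraction may therefore be as small as $e^{-o(n)}$. Every sparse structure that agrees with the output of our procedure is equivalent to the true one up to a small set of variables, in the following sense: every d-separation of either structure holds in the other once that set is deleted. For layered structures the same is true of all equality constraints. When the selected fraction is exponentially small, no procedure has such a guarantee, and the obstruction is the pair of structures in Cooper's conjecture (Theorem 7).

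The proof rests mainly on two results. The first is that the equivalence of sparse networks with hidden variables can be verified locally (Theorem 1). The second is that selection cannot make a randomly parameterized network appear unfaithful in many places, even if the selection is designed after the parameters are known (Theorem 5).

## Causal Networks with Hidden Variables

Let $V$ be a set of $n$ measured variables. A *structure* $G$ is a directed acyclic graph on $V$ and some hidden variables, with a finite set of states for each variable. We fix a topological order for each structure. A table $\theta_v$ of conditional probabilities for each variable $v$ defines a joint distribution $P$. An *equality constraint* of $G$ is a polynomial equation that the distribution of $V$ satisfies for all tables. Conditional independencies are examples, and hidden variables produce others [10, 21, 23].

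We use two standard facts about d-separation. First, $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the ancestors of $X\cup Y\cup Z$ [15]. Second, if each variable has at least two states, then for almost all tables the conditional independencies of $P$ are exactly the d-separations [16].

Delete from $G$ every arc that leaves a measured variable. The connected components that remain are the *districts* of $G$. For a district $D$, let $D^\circ$ be its set of measured members. The *family* of $D$ consists of $D^\circ$ and the measured parents of the members of $D$. In a network without hidden variables, each district is a single variable.

We call $G$ *$k$-sparse* if

- each variable has between $2$ and $k$ states and is adjacent to at most $k$ others,
- each hidden variable has a child, and
- each district has at most $k$ members.

Similar bounds are used in [1]. Every district then has a measured member, so there are at most $kn$ variables. Two measured variables are *neighbors* if some family contains both. Each has at most $\Delta=4k^3$ neighbors. Distances always refer to the neighbor graph, and $\partial S$ denotes the neighbors of members of $S$ that lie outside $S$.

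Draw an arc from one district to another if some arc of $G$ runs from the first to the second. We call a $k$-sparse structure *layered* if each strongly connected component of this graph contains at most $k$ districts.

Throughout, $C$ denotes a constant that depends only on $k$ and may change from one use to the next. Logarithms are natural.

We describe a strictly positive distribution on $V$ by its *density* $p$ relative to the uniform distribution. If $p$ depends only on the variables in $T$, then the other variables are uniform and independent of everything else, and we identify $p$ with its marginal on any superset of $T$. We write $\langle p\rangle_Y$ for the average of $p$ over the states of $Y$. This is the density obtained by replacing $Y$ with independent uniform variables.

A *factor for $v$* is a positive function of $v$ and earlier measured variables whose average over $v$ is $1$. By the chain rule, each density is in exactly one way a product of factors, one for each $v\in V$.

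For a district $D$, multiply the tables of its members, sum out its hidden members, and multiply by the number of joint states of $D^\circ$. The result $K_D$ is a function of the family of $D$, and the density of $V$ is $\prod_DK_D$. This is the factorization of Tian and Pearl [21].

Let $\mathcal K_D$ be the set of strictly positive functions of the family that satisfy every polynomial equation that $K_D$ satisfies for all tables. We call its members *kernels*. The constant $1$ is a kernel. Define

$$\mathcal M_G=\Big\{\prod_D K_D:\ K_D\in\mathcal K_D\Big\},$$

and let $\mathcal M_G(T)$ consist of the members of $\mathcal M_G$ that depend only on $T$. We need four properties.

**(P1)** *Each kernel for $D$ is a product of factors for the members of $D^\circ$, and these factors depend only on the family.* Let $v_1,\dots,v_m$ be the members of $D^\circ$ in order, and let $K^{(j)}$ be the average of $K$ over $v_{j+1},\dots,v_m$. If $K$ comes from tables, then summing out members of $D$ in reverse order shows that $K^{(j)}$ depends on no variable after $v_j$, and that $K^{(0)}=1$. These are linear equations, so they hold on $\mathcal K_D$. The factors are $K^{(j)}/K^{(j-1)}$. It follows that each $p\in\mathcal M_G$ is a density and determines its kernels.

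**(P2)** *If $p\in\mathcal M_G(T)$, then the product of any subset of its kernels lies in $\mathcal M_G(T)$, and its kernel for a district that misses $T$ is $1$.* This holds because the factors of $p$ depend only on $T$, and the factor for a variable outside $T$ is $1$.

**(P3)** *A polynomial in the values of the kernels that is nonzero for some kernels is nonzero for some choice of tables.* To see this, replace the kernels one at a time by functions that come from tables.

In particular, the equality constraints of $G$ hold on $\mathcal M_G$. Conversely, a density lies in $\mathcal M_G$ if the product of its factors for each $D^\circ$ lies in $\mathcal K_D$, and clearing denominators turns this condition into equality constraints. So $\mathcal M_G$ is exactly the set of positive distributions that satisfy all equality constraints of $G$.

**(P4)** *If $A\subseteq V$ is ancestral, meaning that it contains the measured ancestors of its members, then $p\mapsto\langle p\rangle_{V\setminus A}$ maps $\mathcal M_G$ into $\mathcal M_G(A)$.* When $K_D$ comes from tables, averaging it over $D^\circ\setminus A$ has the same effect as making uniform the tables of the members of $D$ that are not ancestors of $A$. This linear map therefore preserves $\mathcal K_D$. The identity $\langle\prod_D K_D\rangle_{V\setminus A}=\prod_D\langle K_D\rangle_{D^\circ\setminus A}$ holds for all tables, and hence for all kernels by (P3).

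## Discovery of Causal Networks from Their Local Models

For $u\in V$, let $T_u$ be the set of variables within distance $k+1$ of $u$. The *local model* of $G$ at $u$ is the triple

$$\big(\partial u,\ T_u,\ \mathcal M_G(T_u)\big).$$

It records which distributions the equality constraints of $G$ allow near $u$ when everything else is pure noise. Its size is bounded in terms of $k$.

Verma and Pearl [23] showed that the equivalence of networks without hidden variables is decided by pairs and triples of variables. With hidden variables, even whether two variables can be d-separated may depend on arbitrarily long directed paths. The following theorem shows that local models nevertheless suffice, and that their failure to agree at a few variables can be repaired by deleting just those variables. We write $G-E$ for $G$ with all arcs that touch $E$ removed.

**Theorem 1.** Let $G$ and $G'$ be $k$-sparse structures on $V$ that have the same local model at every variable of $W=V\setminus E$.

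(a) Every d-separation among measured variables that holds in $G'$ holds in $G-E$. The same is true with $G$ and $G'$ exchanged.

(b) If $G$ is layered, then $\mathcal M_G(W)\subseteq\mathcal M_{G'}(W)$. If both structures are layered, these sets are equal.

**Proof** Relative to a given order, call a density *confined to $S$* if its factors for the variables outside $S$ are $1$. This says that each variable outside $S$ is uniform and independent of its predecessors. Confinement to $S$ is therefore preserved by averaging over a subset of $S$. By (P1), a member of $\mathcal M_G$ is confined to the measured members of some districts exactly when its kernels for all other districts are $1$.

(a) We first show that

$$p\in\mathcal M_G(W)\ \text{ and }\ A\text{ ancestral in }G'\quad\Longrightarrow\quad\langle p\rangle_{V\setminus A}\in\mathcal M_G(W\cap A).\tag{1}$$

We can remove the variables outside $A$ one at a time, in the reverse of the order of $G'$. It is thus enough to treat the case in which $A$ is ancestral in $G'$, $v\notin A$, and $p\in\mathcal M_G(W\cap(A\cup\{v\}))$. If $v\notin W$ there is nothing to prove.

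Otherwise, let $\mathcal S$ be the set of districts of $G$ whose families contain $v$. It includes the district of $v$. Let $q$ be the product of the kernels of $p$ for $\mathcal S$. By (P2), $q$ depends only on $T_v\cap(A\cup\{v\})$, and $q\in\mathcal M_G(T_v)=\mathcal M_{G'}(T_v)$. Applying (P4) in $G'$ gives

$$\langle q\rangle_v=\langle q\rangle_{V\setminus A}\in\mathcal M_{G'}(T_v)=\mathcal M_G(T_v).$$

In the order of $G$, both $q$ and $\langle q\rangle_v$ are confined to the measured members of the districts in $\mathcal S$. Hence $\langle q\rangle_v$ is a product of kernels for $\mathcal S$. The other kernels of $p$ do not involve $v$, so $\langle p\rangle_v=\langle q\rangle_v\,(p/q)\in\mathcal M_G$. This proves (1).

Now suppose that $Z$ d-separates $X$ from $Y$ in $G'$, and let $A$ be the set of measured ancestors of $X\cup Y\cup Z$ in $G'$. By the moral graph criterion, $X$ and $Y$ extend to a partition $X',Y'$ of $A\setminus Z$ that $Z$ still d-separates. Every member of $\mathcal M_{G'}(A)$ therefore has the form $f(X',Z)\,g(Y',Z)$.

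Let $p\in\mathcal M_G(W)$. By (1) and (P2), $\langle p\rangle_{V\setminus A}$ is a product of kernels of $G$ that depend only on $W\cap A$. If such a kernel is not $1$, its district contains some $u\in W$, and the kernel lies in $\mathcal M_G(T_u)=\mathcal M_{G'}(T_u)$. It therefore lies in $\mathcal M_{G'}(A)$ and has the form above. The product has that form too, so $X$ and $Y$ are independent given $Z$ under $p$.

Finally, choose positive tables for $G-E$ whose only independencies are d-separations, taking the isolated variables in $E$ to be uniform. The resulting density lies in $\mathcal M_G(W)$. Thus $Z$ d-separates $X$ from $Y$ in $G-E$.

(b) List the strongly connected components of the graph of districts of $G$ in topological order, and let $V_j$ be the set of measured variables in component $j$. Let $p\in\mathcal M_G(W)$, let $L_j$ be the product of its kernels for component $j$, and put $p_j=L_1\cdots L_j$. Then $p_j$ depends only on $W\cap(V_1\cup\dots\cup V_j)$. We show by induction that $p_j\in\mathcal M_{G'}$, starting from $p_0=1$.

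Let $Y=V_j\cap W$. If $Y$ is empty, then $L_j=1$. Otherwise choose $u\in Y$. Each family is a set of mutual neighbors, and adjacent districts have intersecting families. All the families of component $j$ therefore lie within distance $k$ of $u$.

Let $\mathcal S'$ be the set of districts of $G'$ whose families meet $Y$, and let $S'\supseteq Y$ be the set of their measured members. Let $q$ be the product of the $G'$-kernels of $p_{j-1}$ for $\mathcal S'$. The members of $Y$ have the same neighbors in both structures, so $q\in\mathcal M_{G'}(T_u)=\mathcal M_G(T_u)$. By (P2), $q$ does not depend on $V_j$, so its $G$-kernels for component $j$ are $1$. Consequently

$$qL_j\in\mathcal M_G(T_u)=\mathcal M_{G'}(T_u).$$

Write $qL_j=rr'$, where $r$ is the product of its $G'$-kernels for $\mathcal S'$ and $r'$ is the product of the rest. Neither $q$ nor $r'$ depends on $Y$. Also $\langle L_j\rangle_Y=\langle L_j\rangle_{V_j}=1$ by (P1). Averaging over $Y$ gives $q=\langle r\rangle_Y\,r'$.

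In the order of $G'$, both $q$ and $\langle r\rangle_Y$ are confined to $S'$, whereas $r'$ is a product of factors for variables outside $S'$. The uniqueness of factors forces $r'=1$. Hence $p_j=r\,(p_{j-1}/q)$ is a product of one kernel for each district of $G'$. $\square$

Local models also reveal hidden common causes. Consider the structure $w\to x\leftarrow h\to y\leftarrow z$, with $h$ hidden, which is the subject of Cooper's conjecture.

**Theorem 2.** Suppose that a $k$-sparse structure $G$ contains these four arcs and no other arcs among the five variables, and that $\{w\}$, $\{z\}$, and $\{h,x,y\}$ are districts. If a $k$-sparse $G'$ has the same local model as $G$ at $x$, then two of $w,x,y,z$ lie in one district of $G'$. That district contains a hidden common cause of two measured variables.

**Proof** Every member of $\mathcal M_G(\{w,x,y,z\})$ has the form $K_1(w)K_2(z)K_3(w,x,y,z)$, where $\langle K_3\rangle_x$ does not depend on $w$ and $\langle K_3\rangle_y$ does not depend on $z$. So $w$ is independent of $y$, and $z$ is independent of $x$. The same then holds on $\mathcal M_{G'}(\{w,x,y,z\})$.

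Suppose that the four variables lie in different districts of $G'$. By symmetry we may assume that $x$ precedes $y$ in $G'$. Choose $p_1\in\mathcal M_G(\{x,y\})$ in which $x$ and $y$ nearly copy a common fair bit. Choose $p_2\in\mathcal M_G(\{w,x\})$ in which $x$, using the same two states, nearly copies a nonconstant binary function of $w$. Both lie in $\mathcal M_{G'}$.

For the $G'$-district of $y$, the kernel of $p_1$ is $p_1(y\mid x)$ and the kernel of $p_2$ is $1$. Hence $p_2(w,x)\,p_1(y\mid x)\in\mathcal M_{G'}$. Under this density $w$ and $y$ are dependent, which is a contradiction.

Finally, suppose that each hidden member of a district reached only one measured member by a directed path with no measured intermediate. Label each hidden member with that variable, and each measured member with itself. Labels would be constant along the arcs that connect the district, so it would have just one measured member. $\square$

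## Arbitrary Selection Bias in Causal Discovery

Spirtes, et al. [20] and Zhang [24] give discovery methods that remain sound with hidden variables and selection, and Colombo, et al. [8] prove consistency in high dimensions under sparsity and a lower bound on dependencies. These methods use the independencies that hold given $s$. When every measured variable is a parent of $s$, there may be none. The further constraints studied in [2, 11] and the recovery criteria of [3] also require some arcs into $s$ to be absent. In the current paper, all such arcs may be present.

Other work obtains robustness from the form of the distributions. There are results for Gaussian models with a few selection variables [12], for truncated Gaussian graphical models [4], and for continuous additive noise models under deterministic truncation [18]. Here the variables are discrete, the tables have no special form, and the selection rule is unrestricted. In exchange, we allow errors at a small fraction of the variables.

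### Example

It is tempting to think that mild selection can disturb only a few independence tests. This is false. For $i=1,\dots,m$, let $x_i$ and $y_i$ be fair bits, let $c_i=x_i\oplus y_i$, and let $z_i$ be a noisy copy of $c_i$. Two chains of variables compute the partial sums of the $c_j$ from the left and from the right, and $w_i=\bigoplus_{j\ne i}c_j$ is computed from them. The network has bounded degree and $O(m)$ variables.

Now select the half of the population in which $\bigoplus_jc_j=0$. Among these individuals $w_i=c_i$, so both relationships in Table 1 are reversed for every $i$.

*Table 1.* A plus sign marks an independence that holds.

| Individuals | $x_i$ and $y_i$ given $w_i$ | $c_i$ and $z_i$ given $w_i$ |
|---|:-:|:-:|
| All | + | |
| Selected | | + |

We therefore face two tasks. We must find true constraints that do survive selection, and we must show that false constraints rarely appear. We begin by replacing an arbitrary database with a distribution $Q$ that is bounded by a multiple of $P$. The construction is the multiplicative weights method, as used in [14]. Put

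$$\lambda=\log(eN_0/N)\ge1 .$$

**Theorem 3.** Let $P$ be a positive distribution on $V$, let $\mathcal F$ be a set of events that is closed under complements, and let $0<\eta<1$. Suppose that $N\ge4\eta^{-2}\log|\mathcal F|$, and draw $N_0$ independent records from $P$. With probability at least $1-e^{-N}$, every subset of $N$ records has the following property. If $\widehat Q$ is its empirical distribution, then there is a positive distribution $Q\le e^{9\lambda/\eta}P$ such that $|Q(f)-\widehat Q(f)|\le\eta$ for all $f\in\mathcal F$.

**Proof** Identify events with their indicators, and let $J=\lceil8\lambda/\eta^2\rceil\le9\lambda/\eta^2$. For a sequence $f_1,f_2,\dots$ in $\mathcal F$, let $Q_j$ be the distribution proportional to $P\exp(\eta f_1+\dots+\eta f_j)$. Then $Q_j\le e^{\eta j}P$.

For a fixed sequence and a fixed subset, the product of $Q_J/P$ over the subset has mean $1$. It reaches $e^{NJ\eta^2/2}$ with probability at most $e^{-NJ\eta^2/2}$. There are at most $|\mathcal F|^J\le e^{NJ\eta^2/4}$ sequences and at most $e^{N\lambda}\le e^{NJ\eta^2/8}$ subsets. So, with probability at least $1-e^{-NJ\eta^2/8}\ge1-e^{-N}$, none of the products reaches this value.

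Given a subset, build a sequence as follows. As long as $Q_j$ lacks the required accuracy, choose $f_{j+1}$ with $\widehat Q(f_{j+1})>Q_j(f_{j+1})+\eta$. Hoeffding's lemma gives $\log\mathbb E_{Q_j}e^{\eta f}\le\eta Q_j(f)+\eta^2/8$. The average of $\log(Q_{j+1}/Q_j)$ over the subset therefore exceeds $\eta^2/2$. It follows that the construction stops in fewer than $J$ steps. $\square$

The next theorem identifies constraints that survive. Its proof uses an entropy argument that is familiar in complexity theory [17, 19]. We write $\mathrm{KL}$ for relative entropy and $I_Q$ for conditional mutual information under $Q$.

**Theorem 4.** Let $P$ be a positive distribution on $V$ generated by a $k$-sparse structure. Let $Q\le e^\beta P$ be a positive distribution, and let $\tau>0$.

(a) All but $\beta/\tau$ districts $D$ have the following property. For every $B\subseteq V$ that contains the family of $D$, the marginal $Q_B$ is within $\ell_1$ distance $\sqrt{2\tau}$ of a positive distribution $R$ on $B$ whose factors for $D^\circ$ are those of $P$.

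(b) Let $S$ range over single variables and pairs of neighbors. For all but $C\beta/\tau$ such sets, $I_Q(S;Y\mid\partial S)\le\tau$ for every set $Y$ of at most $2\Delta+1$ variables outside $S\cup\partial S$.

**Proof** (a) Let $e_v$ be the $Q$-expectation of the relative entropy between the conditional distributions of $v$ given its measured predecessors under $Q$ and under $P$. The chain rule gives $\sum_ve_v=\mathrm{KL}(Q\|P)\le\beta$. Thus $\sum_{v\in D^\circ}e_v\le\tau$ for all but $\beta/\tau$ districts.

For such a district, build $R$ from the factors of $P$ for $D^\circ$ and the factors of $Q_B$ for the rest of $B$. This is possible because, by (P1), the former depend only on the family. The chain rule and convexity give $\mathrm{KL}(Q_B\|R)\le\sum_{v\in D^\circ}e_v$. Pinsker's inequality gives the stated distance.

(b) For each set $S$ that fails, choose a set $Y_S$ that witnesses the failure. Draw an arrow from $S$ to every other failing set that meets $S\cup\partial S\cup Y_S$. Each set sends at most $d=(4\Delta+3)(\Delta+1)$ arrows. Such a graph can be colored with $2d+1$ colors, because each of its subgraphs has a node of total degree at most $2d$.

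Let $S_1,\dots,S_m$ be a color class, and let $O=V\setminus\bigcup_iS_i$. The $S_i$ are disjoint, and $O$ contains every $\partial S_i$ and every $Y_{S_i}$. Since $P$ is a product of functions of families, the $S_i$ are independent given $O$ under $P$, with distributions $P(S_i\mid\partial S_i)$. Relative entropy from a product distribution is superadditive, so

$$\beta\ \ge\ \sum_i\mathbb E_Q\,\mathrm{KL}\big(Q(S_i\mid O)\,\big\|\,P(S_i\mid\partial S_i)\big)\ \ge\ \sum_iI_Q(S_i;Y_{S_i}\mid\partial S_i)\ \ge\ m\tau .$$

Each color class thus has at most $\beta/\tau$ members. $\square$

We turn to false constraints. For a fixed network they have probability zero [16], but near violations of faithfulness are common [22], and an adversary can tune the selection to the parameters. We need a statement that is quantitative and that holds for all selection processes at once.

We call a prior *$k$-diffuse* if the tables are independent and

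$$\Pr(\theta_v\in\Omega)\le k\,\mathrm{vol}(\Omega)^{1/k}$$

for each variable $v$ and each measurable set $\Omega$. Here $\mathrm{vol}$ is the uniform probability measure on the polytope of tables for $v$. By Hölder's inequality, tables of bounded size with independent Dirichlet rows are $k$-diffuse for large enough $k$, provided that the hyperparameters lie in a fixed compact subset of $(0,\infty)$.

An *$\ell$-probe* consists of

- a set $U$ of at most $\ell$ variables, measured or hidden;
- tables $\theta^*$ for the members of $U$ that ignore all parents outside $U$, and so define a distribution $P^*$ on $U$; and
- a polynomial $F$ in the joint probabilities of $U$, with degree and absolute coefficients at most $\ell$, such that $|F(P^*)|\ge1/\ell$.

A probe is thus a local demonstration that $F=0$ is not a constraint of the structure.

**Theorem 5.** For all $k$ and $\ell$ there is a $c_1$ with the following property. Fix a $k$-sparse structure and a collection of $\ell$-probes such that each variable belongs to at most $\ell$ of them. Let $0<\alpha<1/2$, and draw the tables from a $k$-diffuse prior. With probability at least $1-2e^{-\alpha n}$, every distribution $Q$ on the measured and hidden variables with $Q\le\exp(\alpha^{c_1}n)P$ satisfies

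$$|F(Q_U)|>\alpha^{c_1}$$

for all but $8k\ell\alpha n$ of the probes.

**Proof** In this proof $C$ may also depend on $\ell$. We use the multivariate Remez inequality [6]: if $g$ is a polynomial of degree at most $\ell$ on a convex body of dimension $d$, then the set where $|g|<a\sup|g|$ has relative volume at most $4da^{1/\ell}$. For a sufficiently large constant $C_0$, put

$$a=(\alpha/C_0)^{k\ell},\qquad\sigma_0=\frac{a^\ell}{4\ell},\qquad\kappa=\frac{\sigma_0}{\ell},\qquad t=\Big\lceil\Big(\frac{C_0}{\kappa\alpha}\Big)^2\Big\rceil .$$

*Unlucky variables.* Consider any $t$ complete records. For a probe whose variables are $u_1,\dots,u_m$ in topological order, let $H_j$ be the empirical distribution of $u_1,\dots,u_j$ in these records, and put

$$\varphi_j=F\big(H_j\,\theta^*_{u_{j+1}}\cdots\theta^*_{u_m}\big).$$

Thus $\varphi_0=F(P^*)$ and $\varphi_m=F(H_m)$. Call a variable $v$ *unlucky* if $v=u_j$ in some probe for which $|\varphi_j|<a|\varphi_{j-1}|-\kappa$. The number $X$ of unlucky variables is a function of the records alone. A probe that has no unlucky variable satisfies

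$$|F(H_m)|\ \ge\ a^\ell/\ell-\ell\kappa\ =\ 3\sigma_0.\tag{2}$$

*Records without selection.* Generate the tables and $t$ independent records from $P$ one variable at a time, in topological order. For each variable $v$, first draw $\theta_v$ and then draw its $t$ values. Condition on everything generated before $v$, and consider a probe with $v=u_j$.

Let $\overline H(\theta_v)$ be the conditional mean of $H_j$ given $\theta_v$. It is an affine function of $\theta_v$. Moreover $\overline H(\theta_v^*)=H_{j-1}\theta_v^*$, because $\theta_v^*$ uses only parents among $u_1,\dots,u_{j-1}$. Hence

$$g(\theta_v)=F\big(\overline H(\theta_v)\,\theta^*_{u_{j+1}}\cdots\theta^*_{u_m}\big)$$

is a polynomial of degree at most $\ell$ with $g(\theta_v^*)=\varphi_{j-1}$. Since $\theta_v$ is independent of what came before, the Remez inequality and diffuseness give

$$\Pr\big(|g(\theta_v)|<a|\varphi_{j-1}|\big)\le Ca^{1/(k\ell)} .$$

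Given $\theta_v$, the $t$ values of $v$ are independent, so $\mathbb E\|H_j-\overline H\|_1\le C/\sqrt t$. Because $F$ is Lipschitz on the simplex,

$$\Pr\big(|\varphi_j-g(\theta_v)|>\kappa\big)\le C/(\kappa\sqrt t).$$

Sum these bounds over the probes that contain $v$. For large $C_0$, the conditional probability that $v$ is unlucky is at most $\alpha$. There are at most $kn$ variables, so $\mathbb Ee^X\le(1+2\alpha)^{kn}\le e^{2k\alpha n}$, and

$$\Pr(X\ge4k\alpha n)\le e^{-2\alpha n}.\tag{3}$$

This probability is over both the tables and the records.

*Records with selection.* Call a choice $\theta$ of all the tables *vulnerable* if some $Q\le e^{\alpha n/t}P$ has $|F(Q_U)|\le\sigma_0$ for at least $8k\ell\alpha n$ probes. The vulnerable choices form a closed set, by compactness.

Fix such a $\theta$ and $Q$, and draw $t$ independent records from $Q$. For each of those probes, $|F(H_m)|>2\sigma_0$ has probability at most $C/(\sigma_0\sqrt t)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of those probes have $|F(H_m)|\le2\sigma_0$. By (2) each of these contains an unlucky variable, so $X\ge4k\alpha n$.

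The distribution of $t$ records from $Q$ is at most $e^{\alpha n}$ times that of $t$ records from $P$. For records drawn from $P$, it follows that

$$\Pr(X\ge4k\alpha n\mid\theta)\ge\tfrac12e^{-\alpha n}$$

whenever $\theta$ is vulnerable. Comparison with (3) shows that $\theta$ is vulnerable with probability at most $2e^{-\alpha n}$. Finally, since $\alpha<1/2$, both $\sigma_0$ and $\alpha/t$ are at least $\alpha^{c_1}$ for a suitable $c_1$. $\square$

## A Method for Handling Arbitrary Selection Bias

The procedure uses a fixed list of candidate constraints. Let $b=(\Delta+1)^{k+2}$, and let $B$ be a set of at most $b$ measured variables. Consider an order of $B$, and a district $D$ that could occur in a $k$-sparse structure with its family inside $B$. For a positive distribution on $B$, consider the condition that the product of its factors for $D^\circ$ lies in $\mathcal K_D$. By Hilbert's basis theorem and the clearing of denominators, this condition is a finite system of polynomial equations. We call them the *equations of $D$ on $B$*.

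Up to the names of the variables there are finitely many cases. We fix one system for each, which can be computed by elimination [13]. Let $\mathcal L(B)$ be the list of all the polynomials so obtained, over all orders and all possible districts. Its length, degrees, and coefficients are bounded in terms of $k$.

The procedure has two thresholds, $\sigma$ and $\tau$. It uses only the empirical distribution $\widehat Q$ of the database. Its first step is a variant of the neighborhood test of Bresler, et al. [5].

1. Join $u$ and $v$ if, for every set $Z$ of at most $\Delta$ other variables, there is a set $Z'$ of at most $2\Delta$ other variables such that $I_{\widehat Q}(u;v\mid Z\cup Z')>3\tau$.
2. For each $u$, let $\widehat T_u$ and $\widehat B_u$ be the balls of radius $k+1$ and $k+2$ about $u$ in the resulting graph. If $|\widehat B_u|>b$, report nothing for $u$. Otherwise, keep those $F\in\mathcal L(\widehat B_u)$ for which $|F(\widehat Q)|\le\sigma/2$.
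3. As the local model at $u$, report the variables joined to $u$, the set $\widehat T_u$, and the set of densities that depend only on $\widehat T_u$ and make all the kept polynomials vanish.

**Theorem 6.** For every $k$ there is a $c$ with the following property. Let $0<\gamma<1/2$, and suppose that:

1. The structure $G$ is $k$-sparse and has $n$ measured variables.
2. Its tables are drawn from a $k$-diffuse prior.
3. The population consists of $N_0\ge N$ independent draws from the resulting network.
4. $N\ge\gamma^{-c}\log(2n)$ and $\log(eN_0/N)\le\gamma^cn$.

There are thresholds, depending only on $k$ and $\gamma$, such that with probability at least $1-2\exp(-\gamma^cn)-e^{-N}$ the following statements hold simultaneously for every database of $N$ members of the population.

(a) The procedure, which takes $O(Nn^c)$ arithmetic operations, reports the exact local model of $G$ at all but $\gamma n$ variables.

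(b) Let $G'$ be any $k$-sparse structure whose local models match the report at all but $\gamma n$ variables. There is a set $E$ of at most $2\gamma n$ variables such that every d-separation of $G'$ among measured variables holds in $G-E$, and every such d-separation of $G$ holds in $G'-E$. If both structures are layered, then $\mathcal M_G(V\setminus E)=\mathcal M_{G'}(V\setminus E)$.

(c) For all but $\gamma n$ measured variables $v$, the relative frequencies of $v$ given the earlier members of its district's family are all within $\gamma$ of the population probabilities. If $v$ has no hidden parent, these probabilities are the table $\theta_v$.

**Proof** Let $B_u$ be the ball of radius $k+2$ about $u$ in the true neighbor graph. Then $|B_u|\le b$.

*The probes.* We use three kinds, all determined by $G$ alone.

First, take any $u$ and any $F\in\mathcal L(B_u)$ that does not vanish identically on $\mathcal M_G(T_u)$. By (P2), each member of $\mathcal M_G(T_u)$ is a product of kernels for the districts that meet $T_u$. The families of these districts lie in $B_u$. By (P3), $F$ is nonzero for some tables of these districts, with the other members of $B_u$ uniform. This gives a probe on the union of $B_u$ and these districts.

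Second, take neighbors $u$ and $v$, and a district $D$ whose family contains both. Let $U=\{u,v\}\cup\partial\{u,v\}\cup D$, and consider the subgraph induced on $U$. Each of its hidden variables has a measured descendant in it. There is a path from $u$ to $v$ whose interior lies in $D$ and whose measured interior nodes are all colliders. In the moral graph these colliders can be bypassed, so $\partial\{u,v\}$ does not d-separate $u$ from $v$. Some tables on $U$ therefore make $u$ and $v$ dependent given $\partial\{u,v\}$. We take $F$ to be a $2\times2$ minor of the joint probabilities that shows this dependence.

Third, for each family and each of its joint states, let $F$ be the probability of that state, with uniform tables.

Up to names, only finitely many pairs of an induced subgraph and a polynomial occur, and we fix one $\theta^*$ for each. Each variable belongs to a bounded number of probes. Theorem 5 therefore applies, with an $\ell$ that depends only on $k$.

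*The thresholds.* For a sufficiently large constant $C_0$, put

$$\alpha=\gamma/C_0,\qquad\sigma=\alpha^{c_1},\qquad\tau=(\gamma\sigma/C_0)^2,\qquad\eta=(\tau/C_0)^2,\qquad\beta=9\lambda/\eta .$$

Let $\mathcal F$ consist of the events that are determined by at most $b$ measured variables, so that $\log|\mathcal F|\le C\log(2n)$. If $c$ is large enough, assumption 4 gives $N\ge4\eta^{-2}\log|\mathcal F|$, $\beta\le\alpha^{c_1}n$, and $\beta/\tau\le\alpha n$. With the stated probability, the tables are positive and the conclusions of Theorems 3 and 5 both hold. The rest of the proof is deterministic.

Fix any database, and let $Q\le e^\beta P$ be the distribution given by Theorem 3. Extend $Q$ to the hidden variables by their conditional distribution under $P$. This preserves the bound. On sets of at most $b$ variables, the values under $Q$ and $\widehat Q$ of a listed polynomial differ by at most $C\eta$. Those of a conditional mutual information differ by at most $C\sqrt\eta\le\tau$.

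Call a measured variable *flawed* if it belongs to an exceptional district or set in Theorem 4, or to a probe with $|F(Q_U)|\le\sigma$. At most $C\alpha n$ variables are flawed. For large $C_0$, at most $\gamma n$ variables are within distance $k+2$ of a flawed one.

*Step 1 is correct at every variable $v$ that is not flawed.* Suppose that $u$ is not a neighbor of $v$, and take $Z=\partial v$. For every admissible $Z'$,

$$I_Q(u;v\mid Z\cup Z')\le I_Q\big(v;\{u\}\cup(Z'\setminus Z)\mid Z\big)\le\tau .$$

The empirical value is at most $2\tau$, so $u$ and $v$ are not joined.

Suppose instead that $u$ is a neighbor of $v$, and take $Z'=\partial\{u,v\}$. The minor for this pair exceeds $\sigma$ in absolute value under $Q$, and it vanishes under conditional independence. Pinsker's inequality gives $I_Q(u;v\mid Z')\ge\sigma^2/C\ge6\tau$. For every admissible $Z$, the chain rule and Theorem 4(b) give

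$$I_Q(u;v\mid Z\cup Z')\ \ge\ I_Q(u;v\mid Z')-I_Q(u;Z\setminus Z'\mid Z')\ \ge\ 5\tau .$$

The empirical value is at least $4\tau$, so $u$ and $v$ are joined.

*The report is correct at every $u$ such that $B_u$ has no flawed variable.* By the preceding step, $\widehat T_u=T_u$ and $\widehat B_u=B_u$. If $F\in\mathcal L(B_u)$ does not vanish identically on $\mathcal M_G(T_u)$, then its probe gives $|F(\widehat Q)|>\sigma-C\eta>\sigma/2$, and $F$ is not kept. The reported set therefore contains $\mathcal M_G(T_u)$.

Conversely, let $D$ be a district that meets $T_u$, and let $F$ be one of the equations of $D$ on $B_u$, in the order of $G$. It vanishes at the distribution $R$ of Theorem 4(a). Hence $|F(\widehat Q)|\le C(\sqrt\tau+\eta)\le\sigma/2$, and $F$ is kept. So if $p$ is in the reported set, the product of its factors for $D^\circ$ lies in $\mathcal K_D$. For a district that misses $T_u$, that product is $1$. Thus $p\in\mathcal M_G(T_u)$.

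This proves (a), since the procedure examines only sets of bounded size. For (b), let $E$ be the set of variables at which the local model of $G$ or of $G'$ differs from the report, and apply Theorem 1.

For (c), let $v$ not be flawed, and let $B$ be the family of its district. By the probes of the third kind, every state of $B$ has $Q$-probability greater than $\sigma$. Both $\widehat Q_B$ and the distribution $R$ of Theorem 4(a) are within $C\sqrt\tau\le\sigma/2$ of $Q_B$. Their conditional probabilities therefore differ by at most $C\sqrt\tau/\sigma\le\gamma$. The conditional probabilities of $v$ given its predecessors in $B$ are the same under $R$ as under $P$. $\square$

If $\log(N_0/N)=o(n)$ and $N/\log n\to\infty$, we may take

$$\gamma^c=\max\{\lambda/n,\ \log(2n)/N,\ n^{-1/2}\}.$$

Both the fraction of errors and the probability of failure then tend to zero.

Cooper [9] also raised the possibility that selection acts on the universe as a whole, including its laws. Theorem 6 covers a version of this. Suppose that the tables and the entire population are conditioned on an arbitrary event of probability $\pi$, before the database is chosen. The bound on the probability of failure is multiplied by at most $1/\pi$. The guarantee thus survives as long as $\log(1/\pi)$ is small relative to both $\gamma^cn$ and $N$.

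## Limits on Handling Selection Bias

We now show that the condition $\log(N_0/N)=o(n)$ cannot be weakened. Let $G_1$ consist of $n/4$ disjoint copies of $w\to x\leftarrow h\to y\leftarrow z$. Form $G_0$ by replacing $h$, in $m\le n/4$ of the copies, with separate hidden causes $h_1\to x$ and $h_2\to y$. All variables are binary and all tables have uniform priors. That selection on $h_1$ and $h_2$ can imitate $h$ was observed for d-separation in [9], and equivalences of this kind are treated in general by Carey, et al. [7]. We need the cost of the imitation.

**Theorem 7.** Suppose that $N_0\ge2Ne^{2m}$, and put $\delta=11/m+e^{-N/4}$. There is a rule for choosing $N$ records from a population generated by $G_0$ such that the distribution of the database is within total variation distance $\delta$ of that of a random sample from $G_1$. Consequently, in one of these two situations, any given procedure reports a wrong local model at $2m$ or more variables with probability at least $(1-\delta)/2$.

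**Proof** In modified copy $i$, let $\pi_i$ be the distribution of $h_2$, and let $\mu_i=\min\{\pi_i(0),\pi_i(1)\}$. Accept an individual with probability

$$\prod_{i=1}^m\mathbf 1\big[h_{1i}=h_{2i}\big]\,\frac{\mu_i}{\pi_i(h_{2i})}.$$

The acceptance rate is $\prod_i\mu_i$. Accepted individuals follow $G_1$, with the table of $h_1$ serving as that of $h$, and these tables have the prior of $G_1$.

The quantities $-\log\mu_i$ are independent, with mean $1+\log2$ and variance $1$. By Chebyshev's inequality, the acceptance rate is below $e^{-2m}$ with probability at most $11/m$. Otherwise the expected number accepted is at least $2N$, and fewer than $N$ are accepted with probability at most $e^{-N/4}$. We take the first $N$ accepted individuals, or any $N$ individuals if there are too few. This proves the first statement.

The neighbor sets in $G_0$ and $G_1$ differ at all $4m$ measured variables of the modified copies. No report can therefore have fewer than $2m$ errors for both structures. The two probabilities of having fewer than $2m$ errors thus sum to at most $1+\delta$. $\square$

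If $\log(N_0/N)$ is at least a fixed multiple of $n$, we can take $m$ proportional to $n$. For $k\ge3$ and $N/\log n\to\infty$, a vanishing fraction of errors can therefore be guaranteed if and only if $\log(N_0/N)=o(n)$.

These results put Cooper's concern about hidden common causes in quantitative form. In the construction above, each one is imitated at a bounded expected cost in $\log(N_0/N)$. But if a sparse, randomly parameterized network contains a number of the patterns of Theorem 2 that is proportional to $n$, and selection is subexponential, then every sparse structure that matches our report has a hidden common cause at almost all of them.

The guarantee has several limitations. It does not say which variables are the exceptional ones, and a conclusion that depends on a long chain of orientations may depend on one of them. The exponent $c$ given by the proof is large, so the bounds are not meant for numerical use. The local models are found in polynomial time, but we obtain a single structure that matches them only by exhaustive search. Variables with very many effects, whether measured or hidden, are excluded by sparsity. Finally, we do not know whether Theorem 1(b) holds for structures that are not layered.
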